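# Resource Allocation Game on Social Networks: Greedy Optimists Can Approximate Any Welfare Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource allocation game of Lee, Livanos, Mehta and Sundaram, players divide their time among their neighbors, and each pair interacts for the smaller of its two proposals. Simulations from random starts gave a unimodal distribution of equilibrium welfare, which these authors conjectured to be tied to the connectedness of the set of Nash equilibria. We show that connectedness is compatible with essentially any distribution.

We study *greedy optimists*, who offer spare time where it would be worth the most if accepted. For every $\varepsilon>0$ there is a degree bound under which every distribution on $[0,1]$ arises, up to error $\varepsilon$ and on arbitrarily large networks, as the law of the ratio of equilibrium welfare to optimal welfare from a uniformly random start. The games have unit endowments, one common utility function and global ranking weights, and the order of play is arbitrary. In contrast, for pessimists who move in random order on a bounded-degree network with $n$ players and bounded, strictly concave utilities, the welfare is within $n^{1/3+o(1)}$ of a Gaussian in Wasserstein distance.

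## 1 Introduction

A meeting needs the consent of both participants, so a social network can get stuck in many ways. In the resource allocation game of Lee et al. (2018), every profile in which neighbors make equal proposals to each other is a Nash equilibrium. Some of these profiles are optimal and others are nearly worthless. To predict welfare, one has to know which equilibria the players are likely to reach.

Lee et al. examined this experimentally. They ran best-response dynamics on a grid from random proposals and recorded the *quality* of the outcome, that is, its welfare divided by the optimum. Optimistic players, who offer their spare time to others, did better than pessimistic players, who keep it. Both histograms were unimodal. The authors proved that the equilibrium set is always connected and conjectured that the two facts are related. They left open the analysis of unimodality and of the average price of anarchy. This leads to our question:

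> *Which distributions of quality can best-response dynamics produce on a large network?*

Consider a large organization in which everyone has boundedly many colleagues and drafts a calendar independently. Total welfare is a sum of many small terms, so one expects local accidents to average out. We show that they do for pessimists who revise their calendars in random order. With optimists, the first drafts of a few people can decide the welfare of the whole organization.

### 1.1 Our Technical Contributions

A player with spare time has many best responses, and Lee et al. allow an optimist to choose any of them. Our *greedy optimist* chooses the one that would give her the highest utility if all her proposals were accepted.

**Theorem (Informal; see Theorem 9).** *For every $\varepsilon>0$ there is a $\Delta$ with the following property. Every distribution on $[0,1]$ is, up to error $\varepsilon$, the distribution of the quality reached by greedy optimists from a uniformly random start, on arbitrarily large networks of maximum degree at most $\Delta$. This holds for every order of play. On the same networks, pessimists reach quality at least $1-\varepsilon$ with probability at least $1-\varepsilon$.*

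These games have unit endowments, the utility $\ln(1+x)$ on every edge, and global ranking weights with seven ranks. They therefore belong to the subclass that Lee et al. showed to be weighted potential games. Even there, connectedness does not imply unimodality, and optimism can lose almost all the welfare that pessimism attains.

The difficulty is that we do not control the start. In a large network of bounded degree, any local accident that can happen will happen in many places. A cascade must survive these accidents and must not be set off by them. We use players who start at a best response as stores of spare time, which a small offer releases. Expander graphs correct the errors as the release spreads.

Our second result shows that the construction cannot be carried out with pessimists.

**Theorem (Informal; see Theorem 13).** *Suppose that $n$ pessimists with bounded, strictly concave utilities start independently and move in random order on a bounded-degree network. Then their final welfare is within Wasserstein distance $n^{1/3+o(1)}$ of a Gaussian of variance at most $n^{1+o(1)}$.*

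The proof uses the locality of the dynamics and makes no use of connectedness.

Two limits of the first theorem should be noted. The constant $\Delta$ is very large. Also, the simulations of Lee et al. use a different optimistic rule, which spreads spare time over the win set, and the theorem does not cover that rule. Example 11 gives two modes under every rule, but its degree grows and a single edge carries its welfare.

### 1.2 Related Work

The closest work is Lee et al. (2018), and we know of no later treatment of their conjecture. Their game is an asymmetric version of the minimum effort contribution games of Anshelevich and Hoefer (2012), who study pairwise equilibria. Panageas and Piliouras (2016) introduced the average price of anarchy, which weights each equilibrium by its region of attraction. Piliouras et al. (2026) show that average-case performance can be arbitrarily bad in some two-player congestion games. Collevecchio et al. (2024) study which equilibrium best responses select in two-player random potential games. Our result concerns the entire distribution, in games where each player has a vanishing share of the optimal welfare.

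Restoring a signal by layers of threshold gates goes back to von Neumann (1956), and Pippenger (1985) used expanders for this purpose. Our layered architecture follows the broadcasting networks of Makur, Mossel and Polyanskiy (2020). What is new is its realization by best responses, from a random state and in an adversarial order. Our Gaussian approximation uses an argument about paths with monotone update times, familiar from sequential packing (Penrose and Yukich, 2002) and local algorithms (Nguyen and Onak, 2008).

Section 2 sets up the model. Section 3 gives the construction, Section 4 treats pessimists, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

## 2 Preliminaries

### 2.1 Game Model

The $n$ players are the vertices of a simple graph without isolated vertices, and $\mathcal N_i$ is the set of neighbors of $i$. Each player has one unit of divisible time. Player $i$ makes proposals $f_{ij}\ge0$ with $\sum_{j\in\mathcal N_i}f_{ij}\le1$. The *interaction frequency* of an edge is $f^*_{ij}=\min\{f_{ij},f_{ji}\}$, and
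$$u_i(f)=\sum_{j\in\mathcal N_i}w_{ij}\,u_{ij}(f^*_{ij}).$$
Each player's weights are positive and sum to one. Throughout, every $u_{ij}:[0,1]\to[0,1]$ is continuous, strictly increasing and strictly concave.

The social welfare is $SW(f)=\sum_iu_i(f)$, its maximum is $OPT$, and the *quality* of $f$ is $Q(f)=SW(f)/OPT$. In the *global ranking model*, each player has a positive integer rank $R(i)$, and $w_{ij}=R(j)/\sum_{l\in\mathcal N_i}R(l)$.

### 2.2 Optimistic and Pessimistic Players

Let $a=(f_{ji})_{j\in\mathcal N_i}$ be the *offers* to $i$, and let $|a|$ be their sum. Let $C_i(a)$ be the unique maximizer of $\sum_jw_{ij}u_{ij}(x_j)$ subject to $0\le x\le a$ and $|x|\le1$. Note that $|C_i(a)|=\min\{|a|,1\}$.

If $|a|\ge1$, then $C_i(a)$ is the only best response. If $|a|<1$, then $i$ has *surplus* $1-|a|$, and her best responses are the strategies $x\ge a$.

A *pessimist* plays $C_i(a)$. A *greedy optimist* plays the best response $x$ that maximizes $\sum_jw_{ij}u_{ij}(x_j)$. In particular, she always proposes her whole endowment.

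### 2.3 Best-Response Dynamics

Players take *turns* one at a time. A player who is already best-responding keeps her strategy. Otherwise she *moves* according to her rule. A *run* is a maximal sequence of moves, so a finite run ends at a Nash equilibrium. In the *random order*, each turn goes to an independent, uniformly random player. In the *uniform start* $f^0$, the players choose independently and uniformly from the simplices $\sum_jf_{ij}=1$.

A move of $i$ *overbids* $j$ if it sets $f_{ij}>f_{ji}$. Only an optimist with surplus overbids. The *win set* of $i$ is $W_i=\{j:f_{ij}<f_{ji}\}$, and we write $M_{ij}=\max\{f_{ij},f_{ji}\}$. Three facts follow from the description of best responses.

- **(F1)** If $W_i=\emptyset$, then $i$ is best-responding, and $W_i$ stays empty until a neighbor overbids her.
- **(F2)** If $W_i\ne\emptyset$ and $i$ is best-responding, then $|a|>1$ and $f_i=C_i(a)\le a$.
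- **(F3)** $M_{ij}$ increases only when one of $i,j$ overbids the other.

Both main theorems use the following lemma.

**Lemma 1.** *If all players are pessimists, then from any start a player moves only at her first turn, or at her first turn after the first turn of one of her neighbors. In particular, every run is finite.*

## 3 Welfare Distribution under Optimistic Play

Call $u:[0,1]\to[0,1]$ *admissible* if it is continuously differentiable and strictly concave, with $u(0)=0$, $u'(0)=1$ and $u'(1)>0$. An example is $\ln(1+x)$. Fix an admissible $u$, a number $\varepsilon\in(0,1)$ and a probability measure $\mu$ on $[0,1]$.

### 3.1 The Network

Set
$$m=\lceil4/\varepsilon\rceil,\qquad\gamma=1/2000,\qquad\delta=\min\{\gamma/4,\ \varepsilon/(12m)\}.$$
For $Y\sim\mu$ and $1\le j\le m$, let
$$p_j=\Pr\big[\lfloor mY\rfloor=j-1\ \big|\ \lfloor mY\rfloor\ge j-1\big],$$
with $p_j=1$ if the condition has probability zero. For a large even integer $k$, put
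$$b=k^5,\quad F=k^9,\quad d=k^{10},\quad D=k^{11},\quad\theta=F/D=k^{-2},\quad\Delta=2k^{23}.$$

The network consists of $m$ *amplifiers*. Each has layers $t=0,\dots,H$, and layer $t$ has $2^tF$ *cells*. Let $N$ be the total number of cells, and take any $H$ for which $N\ge k^{12}$. In this section and its proofs, asymptotic notation refers to $k\to\infty$ with $u$ and $\varepsilon$ fixed. It is uniform in $\mu$ and $H$.

1. **Cells.** Each cell contains two adjacent players, a *relay* and a *sleeper*. A cell outside layer $0$ also contains a *hub*, adjacent to its sleeper.
2. **Coins.** There are $m$ further players called *coins*. Every sleeper in layer $0$ of amplifier $j$ is adjacent to coins $1,\dots,j$. Hubs and coins together are called *gates*.
3. **Wiring.** For each $t$ there is a simple $F$-regular bipartite graph with $2^tF$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{F-1}$. It is obtained by repeated 2-lifts of $K_{F,F}$ (Marcus, Spielman and Srivastava, 2015, Theorem 5.5 and its proof). For $t<H$, identify its left side with the relays of layer $t$. Replace each right vertex by two hubs of layer $t+1$, both with that vertex's neighbors. The $F$ relays adjacent to a hub are its *parents*.
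4. **Feeders.** Each hub gets $(1-\theta/4)b$ new neighbors, called its *feeders*, and each relay gets $k^4$. These belong to the cell of that hub or relay. Coin $j$ gets $\lfloor(1-p_j)b\rfloor$ ordinary feeders and one *special* feeder.
5. **Relay leaves.** Attach leaves to each relay until it has degree $D$. It receives at least $D/2$ leaves.
6. **Walls.** Divide the cells into $\lceil N/k^{12}\rceil$ groups of at most $k^{12}$ cells. The coins and their feeders form one more group. Each group gets $D$ new players called *walls*, each with $k^{23}$ leaves of its own. Join every gate, sleeper and feeder to enough walls of its group to reach the degree in the table.

| Player | Level | Degree |
|---|---|---|
| wall leaf | 6 | $1$ |
| sleeper | 5 | $d$ |
| relay | 4 | $D$ |
| wall | 3 | between $k^{23}$ and $\Delta$ |
| feeder | 2 | $b$, or $2$ if special |
| gate | 1 | $D$ |
| relay leaf | 0 | $1$ |

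Every $u_{ij}$ equals $u$. Fix an integer $\rho>1/u'(1)$ and give a player of level $l$ the rank $\rho^l$. Time with a neighbor of higher level then always has greater marginal value. This has two consequences.

- **(P1)** $C_i(a)$ serves the levels in decreasing order. It gives time to a neighbor only if it matches all offers from higher levels, and what it gives to a level does not depend on offers from lower levels.
- **(P2)** A greedy optimist with surplus proposes $\max\{a_j,\lambda\}$ to her neighbors of the highest level, for a common number $\lambda$, and matches all other offers.

The intended behavior is as follows. Walls accept nothing from the cells, and only control the size of the initial proposals. Feeders never move, and they fill almost all the time of their hub. While its parents keep their offers, the hub has no surplus. If nearly all of them withdraw, the hub overbids its sleeper. The sleeper then moves and turns almost a full unit of time toward her relay. The relay accepts, and withdraws from its leaves and from the next layer. The relay leaves carry nearly all the welfare.

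### 3.2 Analysis of the Dynamics

Almost surely, all initial proposals are positive and the two proposals on each edge differ. We assume this from now on. A gate *fires* if it overbids someone.

**Lemma 2.** *Let every player be a pessimist or a greedy optimist. Every run is finite and has the following properties.*

1. *Leaves always propose $1$. Relays and walls never overbid, and at the end they play $C_i(a)$.*
2. *A wall proposes $0$ to all non-leaves from its first move on, and also at the end.*
3. *Gates overbid only sleepers, and sleepers are overbid only by gates. A sleeper overbids only her relay. Nobody overbids a gate or a feeder.*
4. *A gate never moves after firing.*

We next list the properties of the start that make a cell work. For a gate or relay $i$, let $Z_i$ be the total initial offer from its feeders. A superscript $0$ denotes an initial value. A cell with relay $r$ and sleeper $s$ is *sound* if the following hold.

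- **(S1)** The sleeper and all feeders of the cell start with empty win sets.
- **(S2)** $Z_r\ge\theta$, and the sum of $M^0_{rj}$ over the non-leaf neighbors $j$ of $r$ is at most $\delta$.
- **(S3)** The initial offers of walls to $s$ total at most $\theta/2$, and $f^0_{sg}<\delta/(mF)$ for every gate $g$ adjacent to $s$.

If the cell has a hub $h$ with set of parents $P$, we also require the following.

- **(S4)** The initial offers of walls to $h$ total at most $\theta/2$, and $1-0.3\,\theta\le Z_h\le1-0.2\,\theta$.
- **(S5)** $\sum_{j\in P}\min\{f^0_{hj},f^0_{jh}\}\ge0.4\,\theta$ and $\sum_{j\in P}(M^0_{hj})^2\le5F/D^2$.

Let $U_j$ be the initial offer to coin $j$ from its special feeder. The $U_j$ are independent and uniform on $[0,1]$. Coin $j$, with feeder total $Z$, is *sound* if the following hold.

- **(C1)** Its feeders start with empty win sets.
- **(C2)** The initial offers of walls to it and the values $M^0$ on its edges to sleepers together total at most $\delta$.
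- **(C3)** $|U_j-p_j|>3\delta$ and $|Z-(1+U_j-p_j)|\le\delta$.

**Lemma 3.** *With probability at least $1-\varepsilon/2-o(1)$, all coins are sound, and in every layer of every amplifier at most a $\delta$ fraction of the cells are unsound.*

Fix a run. Let $y_r$ be the final total interaction frequency between relay $r$ and its leaves. Call $r$ *open* if each of its moves matches the offers of all adjacent hubs and $y_r\ge1-\delta$. Call $r$ *closed* if at the end it proposes $0$ to all hubs and leaves.

**Lemma 4.** *Consider a sound cell.*

1. *If no gate adjacent to its sleeper fires, then its relay is open.*
2. *Suppose that all players are greedy optimists, that some gate overbids the sleeper, and that the offers of gates to her total at most $\theta/2$ at all times. Then the relay is closed.*

In Lemmas 5–7 all players are greedy optimists. The first of them says that a sound cell copies the state of a large majority of its parents.

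**Lemma 5.** *For almost every start, the following holds in every run and for every sound cell with a hub. If all but at most $\gamma F$ parents of the hub are open, then the relay of the cell is open. If all but at most $\gamma F$ are closed, then it is closed.*

Let $J\in\{0,\dots,m\}$ be the largest $j$ such that $U_i>p_i$ for all $i\le j$. Call a cell of amplifier $j$ *correct* if $j\le J$ and its relay is open, or if $j>J$ and its relay is closed.

**Lemma 6.** *If all coins are sound, then in every run all sound cells of layer $0$ are correct.*

Expansion keeps the errors from accumulating.

**Lemma 7.** *For almost every start in the event of Lemma 3, and in every run, at most a $2\delta$ fraction of the cells of each layer are incorrect.*

*Proof.* Lemma 6 covers layer $0$. Let $B$ be the set of incorrect cells of layer $t$, and suppose its density is $\beta\le2\delta\le\gamma/2$. For the biadjacency matrix $A$ of the wiring,
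$$\|A\mathbf 1_B-\beta F\mathbf 1\|^2\le4F\,\|\mathbf 1_B-\beta\mathbf 1\|^2\le4F|B|.$$
A right vertex with more than $\gamma F$ neighbors in $B$ contributes at least $(\gamma F/2)^2$ to the left side. So there are at most $16|B|/(\gamma^2F)\le|B|/2$ such vertices. They account for at most a $\delta$ fraction of layer $t+1$. By Lemma 5, every other sound cell of that layer is correct. ∎

### 3.3 The Distribution of Quality

**Lemma 8.** *We have $OPT=(1+o(1))N$ and $OPT\ge n/\Delta$. At the end of every run, $Q=\frac1N\sum_ry_r+o(1)$.*

**Theorem 9.** *For every admissible $u$ and every $\varepsilon\in(0,1)$ there is a $\Delta$ such that the following holds for every probability measure $\mu$ on $[0,1]$. There are arbitrarily large games in the global ranking model, with unit endowments, seven ranks, all $u_{ij}=u$, maximum degree at most $\Delta$ and $OPT\ge n/\Delta$, whose uniform start can be coupled with a variable $Y\sim\mu$ so that, with probability at least $1-\varepsilon$:*

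1. *every run of greedy optimists is finite and ends at a Nash equilibrium with $|Q-Y|\le\varepsilon$;*
2. *every run of pessimists is finite and ends at a Nash equilibrium with $Q\ge1-\varepsilon$.*

*Proof.* We have $\Pr[J\ge j]=\prod_{i\le j}(1-p_i)=\Pr[\lfloor mY\rfloor\ge j]$. So we can couple $Y$ with the start in such a way that $\lfloor mY\rfloor=J$. For large $k$, the event of Lemma 3 has probability at least $1-\varepsilon$. We work on this event. All runs are finite by Lemma 2.

For greedy optimists, Lemma 7 shows that the average of $y_r$ over amplifier $j$ is at least $(1-2\delta)(1-\delta)$ if $j\le J$, and at most $2\delta$ if $j>J$. The amplifiers have equal sizes, so Lemma 8 gives
$$|Q-Y|\le|Q-J/m|+1/m\le3\delta+1/m+o(1)\le\varepsilon.$$
With pessimists no gate fires, so every sound cell has an open relay by Lemma 4. Hence $Q\ge(1-\delta)^2-o(1)\ge1-\varepsilon$.

The required $k$ depends only on $u$ and $\varepsilon$. Increasing $H$ gives arbitrarily large games. ∎

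**Corollary 10.** *Consider the uniform start and the random order, in games with the form given in Theorem 9.*

1. *For some fixed degree bound, there are arbitrarily large games in which the quality reached by greedy optimists is not unimodal and the welfare has variance $\Theta(n^2)$.*
2. *For every $\varepsilon<1/2$ there are games in which the average price of anarchy $OPT/\mathbb E[SW]$ is at least $1/(2\varepsilon)$ for greedy optimists and at most $1/(1-2\varepsilon)$ for pessimists.*

*Proof.* For part 1, take $\varepsilon=1/20$ and let $\mu$ be uniform on $\{1/4,3/4\}$. The intervals $[0.2,0.3]$ and $[0.7,0.8]$ each have probability at least $0.45$, while $(0.3,0.7)$ has probability at most $0.05$. The claim about the variance follows from $n/\Delta\le OPT\le n$. For part 2, let $\mu$ be the point mass at $0$. ∎

### 3.4 Two Modes under Every Rule

If the degree may grow and one edge may carry the welfare, then unimodality fails however the players use their surplus.

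**Example 11.** Take two adjacent *centers*, one with a single leaf and one with $k^2$ leaves, and give all players the same rank. Both endpoints of the central edge have the utility $\phi(x)=1-e^{-kx}$ on it. All other utilities are $e^{-2k}\phi$.

From the uniform start, the leaves propose $1$ and never move, so the centers never have surplus. The central edge always has the larger marginal value. Thus the first center to get a turn copies the other's proposal, and this value never changes again.

In the random order, the final value is uniform on $[0,1]$ with probability $1/2$. Otherwise it has mean $1/(k^2+1)$. As $k\to\infty$, its image under $\phi$ tends in probability to $1$ in the first case and to $0$ in the second. The other edges contribute at most $(k^2+3)e^{-2k}$ to the welfare of any profile. So the quality converges in law to the uniform distribution on $\{0,1\}$.

## 4 Welfare Distribution under Pessimistic Play

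In this section the game is arbitrary, subject to the assumptions of Section 2.1 and a fixed degree bound $\Delta$. Asymptotic notation refers to $n\to\infty$ and depends only on $\Delta$. All players are pessimists, and their initial strategies are independent.

We generate the random order by independent Poisson clocks of rate one, which are also independent of the start. The *data* of a player are her clock and her initial strategy.

**Lemma 12.** *There is an $\ell=O(\log n/\log\log n)$ with the following property. For each player $v$, some function $X_v\in[0,1]$ of the data within distance $\ell+1$ of $v$ equals her final utility with probability at least $1-n^{-2+o(1)}$.*

The reason is that influence must travel along a path on which the moves occur in order. By Lemma 1, each player has at most $\Delta+1$ chances to move, so long paths of this kind are very unlikely.

Write $d_W$ for the Wasserstein distance, the least value of $\mathbb E|X-X'|$ over all couplings of two laws.

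**Theorem 13.** *Consider $n$ pessimists on a network of maximum degree at most $\Delta$, with utilities as in Section 2.1, independent initial strategies and the random order. There is a possibly degenerate Gaussian variable $G$, of variance at most $n^{1+o(1)}$, such that the final welfare satisfies $d_W(SW,G)\le n^{1/3+o(1)}$.*

*Proof.* Let $S=\sum_vX_v$. By Lemma 12, $\mathbb E|SW-S|=o(1)$. Joining players at distance at most $2\ell+2$ gives a dependency graph for the $X_v$, whose closed neighborhoods have size at most $K=(\Delta+1)^{2\ell+2}=n^{o(1)}$. Hence $\sigma^2=\operatorname{Var}S\le Kn$. Let $G$ have the mean and variance of $S$.

For a sum of $n$ variables in $[0,1]$ with such a dependency graph and $\sigma>0$, Stein's method gives
$$d_W(S,G)\le K^2n/\sigma^2+3K^{3/2}\sqrt n/\sigma$$
(Ross, 2011, Theorem 3.5 of the arXiv version, after rescaling). This is at most $n^{1/3+o(1)}$ if $\sigma\ge n^{1/3}$. Otherwise $d_W(S,G)\le2\sigma\le2n^{1/3}$. ∎

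In particular, if $OPT=\Omega(n)$, then the quality reached by pessimists concentrates around a single value.

## 5 Conclusion

A connected equilibrium set, a potential function, equal endowments and bounded degree together do not force the quality of the outcome to be unimodal. With greedy optimists, any distribution can be approximated. For pessimists in random order on bounded-degree networks, locality yields a Gaussian approximation.

Two questions remain. We do not know whether optimists can produce well-separated modes on large two-dimensional grids. We also do not know whether Theorem 9 holds for the rule that spreads surplus over the win set.

# Appendix

## A Missing Proof of Section 2

### A.1 Proof of Lemma 1

We first prove a standard substitutability property (compare Alkan and Gale, 2003):
$$a'\le a\quad\Longrightarrow\quad C_i(a')\ge\min\{C_i(a),a'\}.\tag{1}$$
Let $x=C_i(a)$ and $x'=C_i(a')$, and suppose that $x'_j<\min\{x_j,a'_j\}$. Then $|x'|=1\ge|x|$, so $x'_l>x_l$ for some $l$. For small $\eta>0$, the vector $x+\eta(e_l-e_j)$ is feasible for $a$, and $x'-\eta(e_l-e_j)$ is feasible for $a'$. By concavity, the sum of their values is at least the sum of the values of $x$ and $x'$. This contradicts the uniqueness of the maximizers.

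Now consider two consecutive turns of $i$, with offers $a$ and $a'$. After the earlier turn she is best-responding. If her win set is then empty, she never moves again, by (F1). Otherwise $f_i=C_i(a)\le a$ by (F2). So $M_{ij}=a_j$ for all $j$, and (F3) gives $a'\le a$.

Just before the later turn, her interaction frequencies are $\min\{C_i(a),a'\}$. By (1), a move at that turn lowers none of them. Hence frequencies are lowered only at first turns.

Since $a'\le a$, the best utility available to $i$ at the later turn is at most her utility after the earlier one. She therefore moves only if one of her frequencies was lowered in between. That requires the first turn of a neighbor. ∎

## B Missing Proofs of Section 3

### B.1 Proof of Lemma 2

A leaf starts by proposing $1$, so its win set is always empty and it never moves. Every relay and wall has at least two leaves, so its only best response is always $C_i(a)$. By (P1), a wall's best response gives everything to its leaves. This proves parts 1 and 2.

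By (P2), a gate can overbid only sleepers, and a sleeper can overbid only her relay. A feeder of a relay can overbid only that relay. A feeder of a gate is adjacent to a wall, so it can overbid only walls. This proves part 3.

A move with surplus empties the mover's win set. By (F1) and part 3, a gate or feeder never moves after such a move, which proves part 4. A sleeper is therefore overbid at most $m$ times, and she makes at most $m+1$ moves with surplus.

An infinite run would thus have a tail in which every move is to $C_i(a)$. Such a tail is a run of pessimists, which contradicts Lemma 1. ∎

### B.2 Proof of Lemma 3

An initial proposal of a player of degree $g\ge2$ exceeds $x$ with probability $(1-x)^{g-1}$. It has mean $1/g$, variance at most $1/g^2$ and density at most $g$. By independence, for a non-leaf $i$ and a neighbor $j$,
$$\Pr[f^0_{ij}<f^0_{ji}]\le\deg(i)\,\mathbb E f^0_{ji}=\deg(i)/\deg(j).\tag{2}$$

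We first show that each cell is unsound with probability $O(1/k)$.

*(S1).* By (2), the failure probability is at most
$$\frac{(m+1)d}{D}+\frac{d^2}{k^{23}}+2b\Big(\frac bD+\frac{b^2}{k^{23}}\Big)=O(1/k).$$

*(S2).* The variable $Z_r$ has mean $1/k$ and variance at most $k^{-6}$. The sum of the $M^0_{rj}$ has mean at most $2k^4/b+4F/D+2/d=O(1/k)$. Apply the inequalities of Chebyshev and Markov, respectively.

*(S3) and (S4).* The total offer of walls to a sleeper or gate has mean at most $D/k^{23}=k^{-12}$, and $\mathbb Ef^0_{sg}=1/(kF)$. Markov's inequality handles these conditions. The variable $Z_h$ has mean $1-\theta/4$ and variance at most $1/b$. It deviates from its mean by more than $\theta/20$ with probability at most $400/(b\theta^2)=400/k$.

*(S5).* Write $f^0_{hj}=\xi_j/\Sigma$, where the $\xi_j$ are $D$ independent exponential variables of mean one and $\Sigma$ is their sum. For $j\in P$, put $\zeta_j=Df^0_{jh}$. The pairs $(\xi_j,\zeta_j)$ are independent and identically distributed, with bounded fourth moments. Moreover,
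$$\mathbb E\min\{\xi_j,\zeta_j\}=\int_0^De^{-t}(1-t/D)^{D-1}\,dt\to\tfrac12,\qquad\mathbb E[\xi_j^2+\zeta_j^2]\le4.$$
By Chebyshev's inequality, with probability $1-O(1/F)$ we have
$$|\Sigma/D-1|\le0.01,\qquad\sum_{j\in P}\min\{\xi_j,\zeta_j\}\ge0.45F,\qquad\sum_{j\in P}(\xi_j^2+\zeta_j^2)\le4.5F.$$
These inequalities imply (S5).

*Coins.* Condition (C1) fails with probability $O(1/k)$, by (2). The sum in (C2) has mean at most $k^{-12}+2mF/d=O(1/k)$. The total offer of the ordinary feeders has mean within $1/b$ of $1-p_j$ and variance at most $1/b$. Finally, $\Pr[|U_j-p_j|\le3\delta]\le6\delta$. So some coin is unsound with probability at most $6m\delta+O(1/k)\le\varepsilon/2+o(1)$.

*Layers.* Let $\pi=O(1/k)$ bound the probability that a cell is unsound. For large $k$ we have $\pi\le\delta/2$. The soundness of a cell depends only on initial strategies within distance $3$ of its sleeper. It is therefore independent of the soundness of all but at most $K=(\Delta+1)^6$ cells.

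In a layer of $N_t=2^tF$ cells, the number of unsound cells has mean at most $\pi N_t$ and variance at most $K\pi N_t$. It exceeds $\delta N_t$ with probability at most
$$\min\Big\{\frac\pi\delta,\ \frac{4K\pi}{\delta^2N_t}\Big\}.$$
Use the first bound for $t\le\log_2K$ and the second for larger $t$. The sum over all layers of all amplifiers is $O(\pi\log K)=O(\log k/k)$, whatever the value of $H$. ∎

### B.3 Proof of Lemma 4

By (S1), (F1) and Lemma 2, the feeders of a sound cell never move. Its sleeper does not move until a gate overbids her.

*Part 1.* Here the sleeper never moves, and hubs never overbid relays. So there is no overbid on any edge at the relay. By (F3) and (S2), its offers from non-leaves total at most $\delta$ at all times. Its leaves have the lowest level. By (P1), $C_r$ always matches the offers of all non-leaves and gives the remaining time to the leaves. Hence the relay is open.

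*Part 2.* Suppose that the sleeper never moves. The gate that overbid her does not move again, so it lies in her final win set. By (F2), her final proposals are at most the offers to her. But she still proposes a positive amount to a wall, whose final offer is $0$. This contradiction shows that she moves.

At her last move she proposes her whole endowment and overbids nobody except possibly the relay. Walls and gates offer her at most $\theta$ in total, by (S3), Lemma 2 and the hypothesis. So her final offer to the relay is at least $1-\theta$.

The relay's feeders offer $Z_r\ge\theta$. The sleeper and the feeders have higher levels than hubs and relay leaves, and together they offer at least $1$. By (P1) the relay is closed. ∎

### B.4 Proof of Lemma 5

Let $h$ be the hub and $s$ the sleeper. There is never an overbid between a hub and a relay, so each parent $j$ always offers at most $M^0_{hj}$. By (S5) and the Cauchy–Schwarz inequality, every $B\subseteq P$ satisfies
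$$\sum_{j\in B}M^0_{hj}\le\theta\sqrt{5|B|/F}.\tag{3}$$
This is at most $\theta/20$ when $|B|\le\gamma F$.

The feeders of $h$ always offer $Z_h$, and they have the lowest level among its neighbors. Until $h$ fires, the sleeper offers $f^0_{sh}<\delta/(mF)\le\theta/20$.

*Open parents.* Consider the run up to the moment at which $h$ would fire. The offers to $h$ from non-feeders total at most $(\sqrt5+1/20+1/2)\theta<1$. By (P1), each move of $h$ in this period matches the offers of all its parents.

On the edge to an open parent, every move of either endpoint therefore copies the other endpoint's proposal. So both proposals remain at least their initial minimum. By (S4), (S5) and (3), the total offer to $h$ is at least
$$Z_h+0.4\,\theta-0.05\,\theta>1.$$
Thus $h$ has no surplus and cannot fire. Part 1 of Lemma 4 shows that the relay of the cell is open.

For closed parents we must first exclude an exact tie.

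**Claim.** *For almost every start, the following holds for every hub $h$. In any run in which $h$ never fires and its feeders never move, the total offer to $h$ is never exactly $1$.*

*Proof.* Let $\omega$ be a finite sequence of players other than the feeders of $h$. Define an auxiliary process as follows. Replace the proposals of these feeders by zero, and let the players in $\omega$ update in order. Player $h$ updates to $C_h(a)$, and every other player updates to her greedy optimistic response. Let $S_\omega$ be the resulting total offer to $h$.

The variable $S_\omega$ does not depend on the initial strategies of the feeders of $h$. It is therefore independent of $Z_h$, which has a density. There are countably many pairs $(h,\omega)$, so almost surely $S_\omega+Z_h\ne1$ for all of them.

Now take a run as in the claim. The feeders of $h$ are adjacent only to $h$ and to walls. By (P1), their offers do not affect what $h$ proposes to non-feeders. Nor do they affect the move of a wall, which gives everything to its leaves. By induction, after any prefix $\omega$ of the run, all proposals among the other players agree with the auxiliary process. So the total offer to $h$ is $S_\omega+Z_h\ne1$. ∎

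*Closed parents.* Suppose that $h$ never fires. At the end, walls and closed parents offer it nothing. By (3) and (S4), its final offers total at most $Z_h+\theta/20+\theta/20<1$. By (F2), its final win set is empty.

Initially its feeders lie in its win set, by (S1) and the absence of initial ties. Hence $h$ has moved. Its last move was to $C_h(a)$, and that move matched the positive offers of its feeders. By (P1) it matched all offers, so $|a|\le1$. Since $h$ did not fire, $|a|=1$. This contradicts the claim.

So $h$ fires, and by (P2) it overbids $s$. Before that move it offers her at most $M^0_{sh}=f^0_{sh}\le\theta/20$. From that move on it offers her at most $1-Z_h\le0.3\,\theta$. Part 2 of Lemma 4 shows that the relay is closed. ∎

### B.5 Proof of Lemma 6

By (C1), (F1) and Lemma 2, the feeders of the coins never move. If $U_i>p_i$, then (C3) gives $Z>1$, so coin $i$ never fires.

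Suppose that $U_i<p_i$. Then $Z\le1-2\delta$. By (C2), (F3) and Lemma 2, the coin's offers total at most $1-\delta$ until it fires. Its special feeder lies in its win set until it moves, so by (F2) it is not best-responding. It therefore moves at some point of the run, and its first move has surplus at least $\delta$.

The coin is adjacent to between $F$ and $mF$ sleepers. In (P2), each of them receives at least $\lambda$, and each receives at most $\lambda$ of the surplus. Hence
$$\delta/(mF)\le\lambda\le1/F.$$

Let $s$ be the sleeper of a sound cell in layer $0$, and let $g$ be an adjacent coin. Until $g$ fires there is no overbid on the edge $sg$. By (S1), (S3) and (F3), both proposals on this edge stay below $\delta/(mF)$ during that time. So if $g$ fires, it overbids $s$, with the proposal $\lambda$. In all cases, the coins together offer $s$ at most $m/F\le\theta/2$ at all times.

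A sleeper in layer $0$ of amplifier $j$ is adjacent to a coin that fires exactly when $j>J$. Lemma 4 completes the proof. ∎

### B.6 Proof of Lemma 8

Let $L(f)$ be the total utility of the relay leaves. We first show that every profile satisfies
$$0\le SW(f)-L(f)=O(N/k).\tag{4}$$
We use $u(x)\le x$. There are at most $D(N/k^{12}+2)\le3N/k$ walls. The edges at walls and coins thus have total frequency at most $3N/k+m$, and they contribute at most twice that amount to the welfare.

Every other edge meets a relay or a hub, so these edges have total frequency at most $2N$. Each of their endpoints, apart from the relay leaves, has degree at least $b$ and hence weights at most $\rho^6/b$. These endpoints obtain at most $4N\rho^6/b$ from such edges. This proves (4).

In any profile, let $y_r$ be the total frequency between $r$ and its leaves. Then $L\le\sum_ry_r\le N$. If the leaves of each relay share $y_r$ equally, each of them gets at most $2/D$. Concavity then gives
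$$L\ge u'(2/D)\sum_ry_r=(1-o(1))\sum_ry_r.$$
Equal sharing with all $y_r=1$ is feasible, so $OPT=(1+o(1))N$. Sharing is also equal at the end of a run, by symmetry and the uniqueness of $C_r(a)$. Together with (4), this gives the formula for $Q$.

Finally, there are at most $3k^{22}N$ wall leaves and $O(DN)$ other players. For large $k$ we therefore have $n\le k^{23}N$, and $OPT\ge N/2\ge n/\Delta$. ∎

## C Missing Proof of Section 4

### C.1 Proof of Lemma 12

Let $\mathcal T_i$ consist of the first ring of the clock of $i$ and, for each neighbor $j$, the first ring of $i$ after the first ring of $j$. By Lemma 1, the process does not change if each player $i$ takes turns only at the times in $\mathcal T_i$.

The set $\mathcal T_i$ depends only on the clocks of $i$ and her neighbors. The first ring has density $e^{-t}$, and each of the other listed times has density $te^{-t}$. So the intensity of $\mathcal T_i$ is at most $g(t)=(1+\Delta t)e^{-t}$, whose integral is $\Delta+1$.

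Fix $v$ and put $\ell=\lceil2(\Delta^2+1)\log n/\log\log n\rceil$. In the *truncated process*, the players within distance $\ell$ of $v$ take their turns at the times in $\mathcal T_i$, and all other players keep their initial strategies. Let $X_v$ be the final utility of $v$ in this process. It depends only on the data within distance $\ell+1$ of $v$.

If the strategy of a player $i$ ever differs between the two processes, let $\tau_i\in\mathcal T_i$ be the first time at which it does. If such a player is within distance $\ell$ of $v$, she has a neighbor $j$ with $\tau_j<\tau_i$.

Suppose that $X_v$ is not the true final utility of $v$. Then the final strategy of $v$ or of one of her neighbors differs. Starting from that player, we obtain a path $i_1,\dots,i_\ell$ of distinct players with $\tau_{i_1}>\dots>\tau_{i_\ell}$. There are at most $(\Delta+1)^\ell$ candidates for this path.

On each candidate path, greedily choose $q=\lceil\ell/(\Delta^2+1)\rceil$ players at pairwise distance at least $3$. Their sets $\mathcal T_i$ are independent. The probability that one can select a decreasing sequence of times from these sets, in the order of the path, is at most
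$$\int_{t_1>\dots>t_q>0}g(t_1)\cdots g(t_q)\,dt_1\cdots dt_q=\frac{(\Delta+1)^q}{q!}.$$
So $X_v$ differs from the final utility of $v$ with probability at most $(\Delta+1)^{2\ell}/q!=n^{-2+o(1)}$. ∎
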